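\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
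\DeclareMathOperator{\Pos}{Pos}

\title{Finite-sample breakdown of M-estimates of scatter on Grassmann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existence of the Grassmannian M-estimate of scatter (GE) of a law on $G(m,r)$ is governed by a family of linear inequalities, and the slack in these inequalities determines the breakdown point of the GE. We show that a sample may inherit this slack from the population much later than it inherits existence. Call a law \emph{transversal} if it gives no mass to any proper Schubert variety. At every such law the GE has its largest possible breakdown point, $\rho=\min(r,m-r)/m$. For $0<\eps\le1/2$, $m\ge16$ and $2\le n\le m^{\eps^C/\log\log m}$, where $C$ is an absolute constant, we construct a transversal law all of whose samples of size $n$, however reweighted, have breakdown point at most $\eps$. In the other direction, the sample breakdown point is almost surely at least $\rho-m^2/(4n)$ for transversal laws, and at least $\rho-(n\rho)^{-1/2}$ for laws with a density. When $m=2r$, a sample of size at least $3\log_2m+2$ from any transversal law already has a unique GE almost surely. The construction also yields dimension edge expanders that cannot be sparsified to polylogarithmic size by passing to a subfamily.
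\end{abstract}

\section{Introduction and summary}

An observation that is a linear subspace, such as the span of a few signals, is a point of the \textbf{Grassmann manifold} $G(m,r)$ of $r$-dimensional subspaces of $\R^m$, $0<r<m$. The basic model for such data is the span of $r$ independent centred normal vectors, whose covariance $\Sigma$ ranges over the symmetric space $\Pos^1_{sym}(m)$ of positive definite matrices of determinant one. Its likelihood attaches to any Borel probability measure $\cP$ on $G(m,r)$ the \textbf{M-functional}
\[
\ell_\cP(\Sigma)=\frac12\int\log\frac{\det(X^T\Sigma^{-1}X)}{\det(X^TX)}\,d\cP(U),
\]
where the columns of $X$ form a basis of $U$. A minimizer of $\ell_\cP$ is a \textbf{Grassmannian M-estimate of scatter} (GE) of $\cP$. The GE of a sample $U_1,\dots,U_n$ is that of its empirical measure $\cP_n$. We measure robustness by the \textbf{breakdown point}
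\[
\beta(\cP)=\inf\{\alpha\in[0,1] : (1-\alpha)\cP+\alpha\cQ\text{ has no GE for some probability measure }\cQ\}.
\]

For $r=1$ the GE is the estimator of Tyler \cite{Ty}. The usual continuity assumption in that theory is that hyperplanes have probability zero. Under it the breakdown point is $1/m$ \cite{DT}, and samples are almost surely in general position. So for questions of existence and breakdown it makes no difference whether $\cP$ has a density. Finite-sample error bounds for elliptical laws are proved in \cite{FM,LR}.

For general $r$, Auderset, Mazza and Ruh \cite{AMR} deduced from \cite{KLM} that $\cP$ has a unique GE exactly when
\begin{equation}\label{index}
I_\cP(V):=\frac rm\dim V-\int\dim(U\cap V)\,d\cP(U)>0\qquad\text{for all subspaces }0\ne V\ne\R^m .
\end{equation}
They verified this for almost all samples of size $n>m^2/(r(m-r))$, so that five generic observations suffice on $G(2r,r)$. Ciobotaru and Mazza \cite{CM} refined the criterion and studied the GE as a robust estimator outside the model. For fixed $m$ they proved a law of large numbers and a central limit theorem for continuous laws of full support.

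We ask how far this passage from the population to the sample can be made quantitative. If \eqref{index} holds for $\cP$ with the largest possible slack, how many observations are needed before $\cP_n$ retains some of that slack? Call $\cP$ \textbf{transversal} if
\begin{equation}\label{transv}
\cP\{U : U\cap V\ne0\}=0\qquad\text{for every subspace $V$ of dimension }m-r .
\end{equation}
Equivalently, all proper Schubert varieties are $\cP$-null. For $r=1$ this is the assumption on hyperplanes recalled above. A transversal law has exactly the same function $I_\cP$ as the uniform law, and Section \ref{s:break} shows that its breakdown point takes the maximal value
\[
\rho:=\min(r,m-r)/m .
\]

Our main result is Theorem \ref{main} in Section \ref{s:main}, prepared in Section \ref{s:forms}. There is an absolute constant $C$ such that, for $0<\eps\le1/2$, $m\ge16$ and
\[
2\le n\le m^{\eps^C/\log\log m},
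\]
some transversal law $\cP$ satisfies $\beta(\cP_n)\le\eps$ for \emph{every} sample of size $n$ from its support. No reweighting of the sample helps. The statement has content when $\eps<\rho$. For instance, on $G(2r,r)$ the population tolerates any contamination below $50\%$, while samples larger than any fixed power of $\log m$ are broken by $1\%$ once $m$ is large. For $n$ up to a small power of $\log m$, a single added observation can suffice (Corollary \ref{one}).

Section \ref{s:upper} gives bounds in the opposite direction. For $m=2r$ large, the number of observations needed in the worst case over each class of laws is as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & unique GE a.s. & $\beta(\cP_n)\ge1/4$ a.s.\\ \hline
laws with a density & at most $5$ \cite{AMR} & at most $32$\\
transversal laws & at most $\lceil3\log_2m\rceil+2$ & between $m^{c/\log\log m}$ and $m^2$
\end{tabular}
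\end{center}
Here $c>0$ is absolute. Thus for transversal laws on $G(2r,r)$ the sample size needed for robustness is not bounded by any polynomial in the sample size needed for existence. The defect lies with the GE, since on the same data another equivariant estimator withstands $n-O(\log m)$ added observations (Remark \ref{other}). We do not close the gap in the last entry of the table, and we do not know whether the logarithm next to it is necessary. The constant $C$ is large and we have not optimized it.

Section \ref{s:exp} restates the construction for matrices. It shows that dimension edge expansion, introduced in \cite{LQW}, admits no analogue of the Alon--Roichman sampling theorem. We are not aware of an earlier lower bound of this kind, either for the GE or for dimension expanders. Two probabilistic estimates are proved in Section \ref{s:app}.

\section{Behaviour at infinity and the breakdown point}\label{s:break}

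We use the M-functional only through the following result.

\begin{theorem}[{\cite[Theorem 1]{AMR}, \cite[Theorem 6.1]{CM}}]\label{crit}
A probability measure $\cP$ on $G(m,r)$ has a unique GE if and only if \eqref{index} holds. If $I_\cP(V)<0$ for some $V$, then $\cP$ has no GE.
\end{theorem}

Let $\dim V=s$ with $0<s<m$, and put $a_s=\min(r,s,m-r,m-s)$. For $U\in G(m,r)$ define
\[
\chi(U,V)=\frac{\dim(U\cap V)-(r+s-m)_+}{a_s}\in[0,1].
\]
We say that $U$ is \textbf{transverse} to $V$ if $\chi(U,V)=0$. We have $\chi(U,V)=1$ exactly when $U$ and $V$ are nested, that is, one contains the other. Substituting in \eqref{index} gives
\begin{equation}\label{Ichi}
I_\cP(V)=a_s\Big(\rho_s-\int\chi(U,V)\,d\cP(U)\Big),\qquad
\rho_s=\begin{cases}\max(r,s)/m,& r+s\le m,\\ \max(m-r,m-s)/m,& r+s\ge m.\end{cases}
\end{equation}
The minimum of $\rho_s$ is $\rho$, attained at $s=1$ or $s=m-1$. We will also need
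\begin{equation}\label{elem}
\min(r,s)\,\big(m-\max(r,s)\big)\ge\rho\,s(m-s).
\end{equation}
Indeed, the left side is $s(m-r)\ge\rho ms$ if $s\le r$, and $r(m-s)\ge\rho m(m-s)$ if $s\ge r$.

\begin{lemma}\label{beta}
Let $\chi^*=\sup_V\int\chi(U,V)\,d\cP(U)$. Then $\rho-\chi^*\le\beta(\cP)\le\rho$. Moreover, for $\alpha>\rho$ and any $U_0\in G(m,r)$, the measure $(1-\alpha)\cP+\alpha\delta_{U_0}$ has no GE. If $\cP$ is transversal, then $\chi^*=0$ and $\beta(\cP)=\rho$.
\end{lemma}

\begin{proof}
If $\alpha<\rho-\chi^*$, the integral of $\chi(\cdot,V)$ against $(1-\alpha)\cP+\alpha\cQ$ is less than $\rho$ for all $V$ and $\cQ$. So this measure has a unique GE, by \eqref{Ichi} and Theorem \ref{crit}. If $\alpha>\rho$, choose $V$ nested with $U_0$ and of a dimension $s$ with $\rho_s=\rho$. Then \eqref{Ichi} is negative for the contaminated measure.

Every $V$ is nested with some $V'$ of dimension $m-r$, and $U\cap V'=0$ implies $\chi(U,V)=0$. Hence \eqref{transv} gives $\chi(U,V)=0$ almost surely for each fixed $V$.
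\end{proof}

\section{The geometry of the space of forms}\label{s:forms}

Let $E_d$ be the space of real forms of degree $d$ in the variables $z_0,\dots,z_N$. The group $\GL(N+1,\R)$ acts on forms by linear substitutions, and $g(ff')=(gf)(gf')$. For a linear map $A$, a subspace $K$ of its source and a subspace $L$ of its target, write
\[
\rk(A;K,L)=\dim(AK+L)-\dim L .
\]
This is the rank of the map that $A$ induces from $K$ to the quotient by $L$. It is subadditive in $A$.

This section produces a family of operators which moves every subspace of intermediate dimension, although any small part of the family nearly preserves one.

\begin{proposition}\label{family}
There is an absolute constant $C_1\ge1$ with the following property. Let $0<\delta\le1/2$, $N\ge\delta^{-C_1}$ and $d\ge N^4$, and put $E=E_d$ and $M=\dim E=\binom{N+d}N$. Then there is a linear space $\cD$ of endomorphisms of $E$ such that:
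\begin{enumerate}
\item For all subspaces $K,L\subseteq E$ there are $g\in\GL(N+1,\R)$ and $D\in\cD$ with
\begin{equation}\label{move}
\rk(gDg^{-1};K,L)\ge\frac{\dim K\cdot\codim L}{M}-\delta M .
\end{equation}
\item For all $g_1,\dots,g_\nu\in\GL(N+1,\R)$ with $\nu\le\exp(\delta^{C_1}N)$, there is a subspace $F\subset E$ with $M/3\le\dim F\le M/2$ and
\[
\rk(g_iDg_i^{-1};F,F)\le\delta^3M\qquad\text{for all }i\le\nu\text{ and }D\in\cD .
\]
\end{enumerate}
\end{proposition}

The idea is to group the monomials into cells and to let $\cD$ consist of the diagonal operators that are constant on each cell. The cells are fine enough to approximate every Borel-fixed subspace, which gives the first property. They are coarse enough that multiplication by a typical monomial of degree about $d/N$ does not spread a point over several of them. Interpolation then provides a form $f$ made of typical monomials in $\nu$ coordinate systems at once, and $F$ is the space of multiples of $f$.

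The reduction to Borel-fixed subspaces is classical, see \cite[Section 15.9]{Eis}. Bounding intersections by traces of projections in a unitary representation is as in \cite{LZ}. The use of exponentially many lattice shifts that a coarse slicing hardly detects is inspired by the induced matchings of Fischer et al.\ \cite{FLN}, where an exponent of order $1/\log\log m$ also appears.

\subsection{Monomials and up-sets}

We index the monomials of degree $d$ by the partial sums of their exponents:
\[
\Lambda_d=\{\lambda\in\mathbb Z^N : 0\le\lambda_1\le\dots\le\lambda_N\le d\},\qquad
z^{[\lambda]}=z_0^{\lambda_1}z_1^{\lambda_2-\lambda_1}\cdots z_N^{d-\lambda_N}.
\]
Then $z^{[\lambda]}z^{[\mu]}=z^{[\lambda+\mu]}$ for $\lambda\in\Lambda_{d-k}$ and $\mu\in\Lambda_k$. A set $S\subseteq\Lambda_d$ is an \textbf{up-set} if it contains, with each $\lambda$, every $\lambda'\in\Lambda_d$ such that $\lambda'\ge\lambda$ coordinatewise.

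\begin{lemma}\label{grid}
There is an absolute constant $C_0\ge1$ such that, for $0<\delta\le1/2$, $N\ge\delta^{-C_0}$ and $d\ge N^4$, one can find $J\subseteq\{1,\dots,N\}$ and numbers $h_j>0$, $j\in J$, satisfying
\begin{equation}\label{cost}
\sum_{j\in J}\frac d{Nh_j}\le\delta^{-C_0}
\end{equation}
and the following. Partition $\Lambda_d$ into cells such that, for all $j\in J$, the coordinate $\lambda_j$ varies by at most $h_j$ on each cell. Then for every up-set $S$ there is a union of cells $W$ with $|S\triangle W|\le\delta|\Lambda_d|$.
\end{lemma}

It is essential that the bound \eqref{cost} does not depend on $N$. Next, call $\mu\in\Lambda_k$ \textbf{$\gamma$-balanced} if $|\mu_j-jk/N|\le\gamma k$ for all $j$.

\begin{lemma}\label{balanced}
If $k\ge N^2$ and $\gamma k\ge2$, the proportion of elements of $\Lambda_k$ that are not $\gamma$-balanced is at most $4e^{-\gamma^2N/8}$.
\end{lemma}

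Both lemmas are proved in Section \ref{s:app}.

\subsection{Proof of Proposition \ref{family}}

Take $C_1=2C_0+13$, let $J$ and $h_j$ be as in Lemma \ref{grid}, and put $k=\lfloor d/N\rfloor$ and $\gamma=\delta^{C_0+3}/2$. Since $k\ge N^3$, Lemma \ref{balanced} applies.

\medskip\noindent\emph{The cells.}
Given offsets $\omega_j\in[0,1)$, let the cells be the fibres of the map
\[
\Lambda_d\ni\lambda\longmapsto\big(\lfloor\lambda_j/h_j+\omega_j\rfloor\big)_{j\in J}.
\]
Call $\lambda\in\Lambda_{d-k}$ \emph{safe} if the points $\lambda+\mu$, with $\mu\in\Lambda_k$ $\gamma$-balanced, all lie in one cell. The $j$th coordinates of these points lie in an interval of length $2\gamma k$. So for uniformly random offsets a given $\lambda$ is unsafe with probability at most $\sum_{j\in J}2\gamma k/h_j\le\delta^3$, by \eqref{cost}. Fix offsets for which at most $\delta^3|\Lambda_{d-k}|\le\delta^3M$ points are unsafe. Let $\cD$ be the space of operators that are diagonal in the monomial basis, with eigenvalue constant on each cell.

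\medskip\noindent\emph{First property.}
For fixed $K$ and $L$, inequality \eqref{move} is a Zariski-open condition on $(g,D)$, and real pairs are Zariski-dense among complex ones. It therefore suffices to prove the property over $\C$.

Fix the dimensions of $K$ and $L$, and suppose that there are pairs $(K,L)$ for which \eqref{move} fails for all $g$ and $D$. These pairs form a closed subvariety of a product of two Grassmannians, invariant under $\GL(N+1,\C)$. A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point \cite[Theorem 10.4]{Bor}. So we may assume that $K$ is invariant under the diagonal matrices and the substitutions $z_j\mapsto z_j+uz_{j-1}$, $u\in\C$.

The monomials have distinct characters under the diagonal matrices. Hence $K=E_S$, the span of the monomials indexed by some $S\subseteq\Lambda_d$. Also $K$ is invariant under the operators $z_{j-1}\partial/\partial z_j$, which map
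\[
z^{[\lambda]}\longmapsto(\lambda_{j+1}-\lambda_j)\,z^{[\lambda+e_j]},\qquad\lambda_{N+1}:=d .
\]
If $\lambda\le\lambda'$ and $j$ is the largest index with $\lambda_j<\lambda'_j$, then $\lambda_j<\lambda'_{j+1}=\lambda_{j+1}$, so the coefficient is nonzero. By induction $S$ is an up-set.

Take $W$ from Lemma \ref{grid}, and let $D\in\cD$ be the projection onto $E_W$ along $E_{W^c}$. Consider the two Zariski-open conditions on $g\in\GL(N+1,\C)$
\[
\dim(K\cap gE_{W^c})\le|S\setminus W|,\qquad\dim(L\cap gE_W)\le\frac{|W|\dim L}M .
\]
The first holds for $g=\Id$. For the second, recall that complex forms of degree $d$ are an irreducible representation of the unitary group. Let $\Pi_L$ and $\Pi_W$ be the orthogonal projections onto $L$ and $E_W$ for an invariant inner product. For unitary $g$ we have $\dim(L\cap gE_W)\le\tr(\Pi_L\,g\Pi_Wg^{-1})$. By Schur's lemma this trace has Haar average $|W|\dim L/M$, so the second condition holds for some $g$.

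As $\GL(N+1,\C)$ is irreducible, some $g$ satisfies both conditions. The operator $gDg^{-1}$ has kernel $gE_{W^c}$, so it maps $K$ onto a subspace of $gE_W$ of dimension at least $|S|-|S\setminus W|$. Therefore
\[
\rk(gDg^{-1};K,L)\ge|S|-|S\setminus W|-\frac{|W|\dim L}M\ge\frac{|S|\codim L}M-|S\triangle W| .
\]
This gives \eqref{move}, a contradiction.

\medskip\noindent\emph{Second property.}
Let $E^{bal}\subseteq E_k$ be the span of the $\gamma$-balanced monomials. We have $\gamma^2/8\ge4\delta^{C_1}$ and $\delta^{C_1}N\ge1$. By Lemma \ref{balanced},
\[
\sum_{i\le\nu}\frac{\codim(g_iE^{bal})}{\dim E_k}\le4\nu e^{-\gamma^2N/8}\le4e^{-3}<1 .
\]
So there is a nonzero $f\in\bigcap_ig_iE^{bal}$. Put $F=fE_{d-k}$. Since $0.9/N\le k/(d+i)\le1/N$ for $1\le i\le N$,
\[
\frac{\dim F}M=\prod_{i=1}^N\Big(1-\frac k{d+i}\Big)\in\big[(1-1/N)^N,\,e^{-0.9}\big]\subset\big[\tfrac13,\tfrac12\big].
\]
The forms $(g_i^{-1}f)\,z^{[\lambda]}$, $\lambda\in\Lambda_{d-k}$, are a basis of $g_i^{-1}F$. If $\lambda$ is safe, all monomials of this form lie in one cell, so the form is an eigenvector of every $D\in\cD$. Thus $\rk(D;g_i^{-1}F,g_i^{-1}F)$ is at most the number of unsafe points, which is at most $\delta^3M$. \qed

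\section{Transversal laws whose samples break down}\label{s:main}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$, $m\ge16$, $0<r<m$ and
\begin{equation}\label{range}
2\le n\le m^{\eps^C/\log\log m}.
\end{equation}
Then there is a transversal law $\cP$ on $G(m,r)$ such that, for all $U_1,\dots,U_n$ in the support of $\cP$, one can find $U_0\in G(m,r)$ for which
\[
(1-\eps)\cQ+\eps\delta_{U_0}\quad\text{has no GE}
\]
whenever $\cQ$ is a probability measure on $\{U_1,\dots,U_n\}$. In particular $\beta(\cP)=\rho$, while $\beta(\cP_n)\le\eps$ for every such sample.
\end{theorem}

The law is that of the graph of a random matrix. This matrix is a sum of a bounded number of the operators of Proposition \ref{family}, plus a generic matrix of small rank. The sum makes the graph nearly transverse to any fixed subspace, and the last term makes it exactly transverse. Neither does much damage to the subspace $F$. We need a standard fact on ranks, going back to \cite{Fla}.

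\begin{lemma}\label{pencil}
For square matrices $\Phi,\Psi$ of the same size and all but finitely many $u\in\R$,
\[
\rank(\Phi+u\Psi)\ge\rank\Phi+\rk(\Psi;\Ker\Phi,\im\Phi).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\rk(\Psi;\Ker\Phi,\im\Phi)$. In suitable bases $\Phi+u\Psi$ has a square submatrix
$\left(\begin{smallmatrix}\Id+u\Psi_{11}&u\Psi_{12}\\u\Psi_{21}&u\Id\end{smallmatrix}\right)$
with diagonal blocks of sizes $\rank\Phi$ and $\kappa$. Its determinant is the nonzero polynomial $u^\kappa(1+O(u))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\rho<\eps$, the uniform law works by Lemma \ref{beta}. Assume that $\rho\ge\eps$.

\medskip\noindent\emph{Step 1: parameters.}
Put
\[
\eta=\frac{\eps^2}{25},\qquad\delta=\frac{\eta^2}2,\qquad N=\Big\lfloor\frac{\log m}{6\log\log m}\Big\rfloor,\qquad t=\lfloor\delta^{-2}\rfloor .
\]
Then $\delta\ge\eps^{15}$. For $C$ large, \eqref{range} gives $N\ge\eps^{-C}(\log n)/12$, and hence
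\begin{equation}\label{par}
N\ge\delta^{-C_1}\ge1/\eta,\qquad n\delta^{-3}\le\exp(\delta^{C_1}N).
\end{equation}
Let $d$ be the largest integer with $M:=\binom{N+d}N\le\eta m$. Since $\binom{N+N^4}N\le N^{5N}\le\eta N^{6N}\le\eta m$, we have $d\ge N^4$. Raising $d$ by one multiplies $M$ by $1+N/(d+1)\le2$, so $M\ge\eta m/2$. Let $E$ and $\cD$ be given by Proposition \ref{family}.

The integers $p=\lfloor r/M\rfloor$ and $q=\lfloor(m-r)/M\rfloor$ are positive, because $\rho\ge\eps>\eta$. As $p+q\le2/\eta$, we get
\begin{equation}\label{pqt}
pq\le\frac1{2\delta},\qquad pqt\le\delta^{-3},\qquad t\delta M\ge m .
\end{equation}

\medskip\noindent\emph{Step 2: the law.}
Identify $\R^r=E^p\oplus\R^{r-pM}$ and $\R^{m-r}=E^q\oplus\R^{m-r-qM}$. Let $\pi_a:\R^r\to E$, $a\le p$, be the coordinate projections, and $\iota_b:E\to\R^{m-r}$, $b\le q$, the coordinate inclusions. Consider the maps $\R^r\to\R^{m-r}$ of the form
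\begin{equation}\label{A}
A=\sum_{a\le p}\sum_{b\le q}\sum_{l\le t}\iota_b\,g_{abl}D_{abl}g_{abl}^{-1}\,\pi_a+YZ^T,
\end{equation}
with $g_{abl}\in\GL(N+1,\R)$, $D_{abl}\in\cD$, $Y\in\R^{(m-r)\times2M}$ and $Z\in\R^{r\times2M}$. Give all coordinates of these parameters independent standard normal distributions. Let $\cP$ be the law of the graph $\{(v,Av) : v\in\R^r\}\in G(m,r)$.

\medskip\noindent\emph{Step 3: $\cP$ is transversal.}
A subspace of dimension $m-r$ can be written $V=\{(v,w) : Bv+B'w=0\}$, where $(B\ B')$ is an $r\times m$ matrix of rank $r$. The graph of $A$ meets $V$ trivially if and only if $\Phi=B+B'A$ is invertible. As $\det\Phi$ is a rational function of the parameters, it is enough to find one choice of them with $\det\Phi\ne0$.

Start with all $D_{abl}$, $Y$ and $Z$ equal to zero. We switch on the summands of \eqref{A} one at a time. For the current $A$ put
\[
K=\Ker\Phi,\qquad L=\{w\in\R^{m-r} : B'w\in\im\Phi\}.
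\]
Since $\im\Phi+\im B'=\im B+\im B'=\R^r$, the map $B'$ induces an isomorphism $\R^{m-r}/L\to\R^r/\im\Phi$. So $\codim L=\dim K$. By Lemma \ref{pencil}, for any $A'$, adding a suitable multiple of $A'$ to $A$ lowers $\dim K$ by at least $\rk(A';K,L)$.

Suppose that $\dim K>2M$. The common kernel of the $\pi_a$ has dimension less than $M$, and the images of the $\iota_b$ span a subspace of codimension less than $M$. Hence
\[
\sum_a\dim\pi_aK>M,\qquad\sum_b\codim\iota_b^{-1}L>M .
\]
Choose $a$ and $b$ with $\dim\pi_aK\ge M/p$ and $\codim\iota_b^{-1}L\ge M/q$. By \eqref{move} and \eqref{pqt}, there are $g$ and $D$ with
\[
\rk(\iota_bgDg^{-1}\pi_a;K,L)=\rk(gDg^{-1};\pi_aK,\iota_b^{-1}L)\ge\frac M{pq}-\delta M\ge\delta M .
\]
Thus one unused summand with indices $(a,b)$ lowers $\dim K$ by at least $\delta M$. Since $t\delta M\ge m$, there are at most $t$ such steps, so an unused summand is always available. We reach $\dim K\le2M$.

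Now choose $A'$ of rank $\dim K$ which maps $K$ onto a complement of $L$. Every multiple of $A'$ has the form $YZ^T$, and a suitable multiple makes $\Phi$ invertible. This proves \eqref{transv}.

\medskip\noindent\emph{Step 4: a nearly critical subspace.}
Let $U_i$ be the graph of $A_i$, where $A_1,\dots,A_n$ are any maps of the form \eqref{A}. They involve $npqt\le n\delta^{-3}$ group elements. By \eqref{par}, the second part of Proposition \ref{family} gives one subspace $F$ for all of these. By subadditivity,
\begin{equation}\label{almost}
\rk(A_i;F^p,F^q)\le pqt\,\delta^3M+2M\le3M\qquad(i\le n).
\end{equation}
Put $V=F^p\oplus F^q$ and $s=\dim V=(p+q)\dim F$. Then $(m-2M)/3\le s\le m/2$, and \eqref{almost} says that $\dim(U_i\cap V)\ge p\dim F-3M$. Also $rs/m\le(r/M)\dim F\le(p+1)\dim F$. Hence
\begin{equation}\label{near}
\frac m4\le s\le\frac m2,\qquad\frac{rs}m-\dim(U_i\cap V)\le4M\le4\eta m\quad(i\le n).
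\end{equation}
The set of tuples $(U_1,\dots,U_n)$ admitting a subspace $V$ with \eqref{near} is closed, because Grassmannians are compact and $\dim(U\cap V)$ is upper semicontinuous. So it contains all $n$-tuples from the support of $\cP$.

\medskip\noindent\emph{Step 5: contamination.}
Choose $U_0\in G(m,r)$ nested with $V$. By \eqref{elem} and \eqref{near},
\[
I_{\delta_{U_0}}(V)=-\frac{\min(r,s)(m-\max(r,s))}m\le-\frac{\rho\,s(m-s)}m\le-\frac3{16}\eps m .
\]
For every $\cQ$ on $\{U_1,\dots,U_n\}$ we have $I_\cQ(V)\le4\eta m$. Therefore
\[
I_{(1-\eps)\cQ+\eps\delta_{U_0}}(V)\le\Big(\frac4{25}-\frac3{16}\Big)\eps^2m<0,
\]
and Theorem \ref{crit} completes the proof.
\end{proof}

\begin{corollary}\label{one}
There is an absolute constant $c>0$ such that, for $m$ large, $0<r<m$ and $2\le n\le(\log m)^c$, some transversal law on $G(m,r)$ has the following property. Every sample of size $n$ from its support can be turned into a sample without GE by adding one observation.
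\end{corollary}

\begin{proof}
Take $\eps=1/(n+1)$, $\cQ=\cP_n$ and $c=1/(2C)$. Then \eqref{range} holds for large $m$.
\end{proof}

\begin{remark}
Assuming full support, as in \cite{CM}, does not remove the phenomenon. Mix $\cP$ with the uniform law, giving the latter weight $\sigma>0$. The mixture is transversal and has support $G(m,r)$. Its samples of size $n$ satisfy the conclusion of Theorem \ref{main} with probability at least $1-n\sigma$.
\end{remark}

\section{Almost sure bounds}\label{s:upper}

\begin{theorem}\label{upper}
Let $U_1,\dots,U_n$ be i.i.d.\ with a transversal law $\cP$ on $G(m,r)$. The following hold almost surely.
\begin{enumerate}
\item If $\cP$ has a density with respect to the uniform law, then $\beta(\cP_n)\ge\rho-(n\rho)^{-1/2}$.
\item Every subspace $0\ne V\ne\R^m$ is transverse to all but at most $m^2/4$ of the $U_i$. Consequently $\beta(\cP_n)\ge\rho-m^2/(4n)$.
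\item If $m=2r$ and $n\ge3\log_2m+2$, then $\cP_n$ has a unique GE.
\end{enumerate}
\end{theorem}

The first part is a consequence of a dimension count in \cite{AMR}. The third uses the geometric decay of the dimension of a space of intertwining maps, an idea of Alrabiah and Guruswami \cite{AG} from coding theory. The events in the conditioning arguments below are semialgebraic, so Fubini's theorem applies without any measurable choices.

\begin{proof}
(1) By \cite[Proposition 2]{AMR}, almost all $n$-tuples have the following property: every $V$ of dimension $s$ satisfies
\[
\sum_id_i(m+d_i-r-s)\le s(m-s),\qquad d_i=\dim(U_i\cap V).
\]
With $\chi_i=\chi(U_i,V)$ and $b=|m-r-s|$, the $i$th term equals
\[
a_s\chi_i(a_s\chi_i+b)\ge\chi_i^2\,a_s(a_s+b)=\chi_i^2\min(r,s)\big(m-\max(r,s)\big).
\]
So $\sum_i\chi_i^2\le1/\rho$ by \eqref{elem}, and $\frac1n\sum_i\chi_i\le(n\rho)^{-1/2}$. Apply Lemma \ref{beta}.

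\smallskip
(2) Fix $s$. Let $\mathcal V_j$ be the real algebraic set of those $V\in G(m,s)$ that are transverse to none of $U_1,\dots,U_j$. Given $U_1,\dots,U_{j-1}$, pick a point in each irreducible component of $\mathcal V_{j-1}$. Almost surely $U_j$ is transverse to these finitely many subspaces, so $\mathcal V_j$ meets each component in a proper algebraic subset. Thus the dimension drops at each step until the set is empty, and $\mathcal V_{s(m-s)+1}=\emptyset$. The same holds for any $s(m-s)+1$ of the observations. Since $s(m-s)\le m^2/4$, the first claim follows, and Lemma \ref{beta} gives the second.

\smallskip
(3) Almost surely the $U_i$ are pairwise complementary. Choose coordinates $\R^m=\R^r\oplus\R^r$, depending on $U_1,U_2,U_3$ only, in which $U_1$ and $U_2$ are the summands and $U_3$ is the diagonal. Then $U_{j+3}$ is the graph of a matrix $A_j$.

For any $V$, the numbers $d_i=\dim(U_i\cap V)$ satisfy $d_i+d_j\le\dim V$ for $i\ne j$. If $I_{\cP_n}(V)\le0$, all these inequalities are equalities, so every $d_i$ equals $\frac12\dim V$. For $i\le3$ this forces $V=F\oplus F$ for some $F\subseteq\R^r$. For $i>3$ it says that $A_{i-3}F\subseteq F$. By Theorem \ref{crit}, it remains to show that $A_1,\dots,A_{n-3}$ have no common invariant subspace other than $0$ and $\R^r$.

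Let $\cA_j$ be the unital algebra generated by $A_1,\dots,A_j$, and condition on $U_1,\dots,U_{j+3}$. For each fixed $Z\subseteq\R^r$, the subspace $U_{j+4}$ is almost surely transverse to $Z\oplus Z$, that is,
\begin{equation}\label{double}
\dim(Z+A_{j+1}Z)=\min(2\dim Z,r).
\end{equation}
The simple $\cA_j$-submodules $T\subseteq\R^r$ fall into finitely many isomorphism types. The sum of all submodules isomorphic to $T$ is isomorphic to $T^h$ for some $h\ge1$. For each type fix a submodule $Z_T$ which is a direct sum of $\max(1,\lfloor h/2\rfloor)\ge h/3$ copies of $T$. If $\dim T\le r/2$, then $\dim Z_T\le r/2$. Otherwise $Z_T=T$. Almost surely \eqref{double} holds for all $j$ and all these $Z_T$.

Put $l=n-4\ge3\log_2r+1$. Suppose that some simple $\cA_l$-submodule $T_l$ has dimension at most $r/2$. Choose $T_0\subseteq\dots\subseteq T_l$ with $T_j$ simple over $\cA_j$, and let $H_j=\Hom_{\cA_j}(T_j,\R^r)$. Nonzero elements of $H_{j+1}$ are injective maps, so restriction embeds $H_{j+1}$ in $H_j$. The subspace $H'_j=\Hom_{\cA_j}(T_j,Z_{T_j})$ has dimension at least $\frac13\dim H_j$. For each $j<l$ there are two cases.
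\begin{itemize}
\item If $H_{j+1}\cap H'_j=0$, then $\dim H_{j+1}\le\frac23\dim H_j$.
\item Otherwise some nonzero $\varphi\in H_{j+1}$ maps $T_j$ into $Z_{T_j}$. By \eqref{double}, the subspace $\varphi(T_j)+A_{j+1}\varphi(T_j)$ of $\varphi(T_{j+1})$ has dimension $2\dim T_j$. So $\dim T_{j+1}\ge2\dim T_j$.
\end{itemize}
As $\dim T_0=1$, $\dim H_0=r$ and $H_l\ne0$, we get $l\le\log_{3/2}r+\log_2r\le3\log_2r$, a contradiction.

Hence every simple $\cA_l$-submodule $T$ has dimension greater than $r/2$, and $T+A_{l+1}T=\R^r$ by \eqref{double}. A nonzero subspace invariant under $A_1,\dots,A_{l+1}$ contains such a $T$, so it equals $\R^r$.
\end{proof}

\begin{remark}\label{other}
For $m=2r$, part 3 and subset selection in the manner of Rousseeuw \cite{Rou} give an $\SL(m,\R)$-equivariant estimator that is not subject to Theorem \ref{main}. Let $n_0=\lceil3\log_2m\rceil+2$. Given a list of $n'$ subspaces, consider the index sets of size $h=\lceil(n'+n_0)/2\rceil$ all of whose $n_0$-subsets have a unique GE. Choose one for which these GEs form a set of least diameter in $\Pos^1_{sym}(m)$, breaking ties lexicographically. Return the GE of its first $n_0$ members.

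Suppose that the list consists of $n$ i.i.d.\ observations from a transversal law and $k\le n-n_0$ arbitrary ones. Almost surely all $n_0$-subsets of the good observations have unique GEs. These form a finite set, of diameter $\Delta$ say. Since $h\le n$, the minimal diameter is at most $\Delta$. Since $h-k\ge n_0$, the chosen index set contains $n_0$ good observations. So the output stays within distance $\Delta$ of that finite set, whatever the $k$ added observations are.
\end{remark}

\section{Dimension expanders}\label{s:exp}

Following \cite{LQW}, the \textbf{dimension edge expansion} of real $r\times r$ matrices $A_1,\dots,A_\nu$ is
\[
\min_{\substack{F\subset\R^r\\0<\dim F\le r/2}}\ \frac1\nu\sum_{i=1}^\nu\frac{\rk(A_i;F,F)}{\dim F}.
\]
It is the linear analogue of the edge expansion of the graph generated by $\nu$ permutations of $r$ points. If that graph is an expander, then with high probability so is the graph generated by $O(\log r)$ of the permutations chosen at random. For Cayley graphs this goes back to Alon and Roichman \cite{AR}. In general it follows from Cheeger's inequality and the matrix Chernoff bound of \cite{AW}, which also covers quantum expanders made of unitary matrices. It is shown in \cite{LQW} that dimension expansion does not imply quantum expansion, so this proof does not carry over to dimension expanders. The next result shows that the statement itself fails for them.

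\begin{corollary}\label{expander}
Let $0<\eps\le1/2$, let $m=2r\ge16$, and let $n$ satisfy \eqref{range}. There are $\lceil r^2/\eps\rceil$ real $r\times r$ matrices with dimension edge expansion at least $1-\eps$ and with the following property. For any $n$ of them there is a subspace $F'$ with $r/4\le\dim F'\le r/2$ such that each of these $n$ matrices $A$ satisfies $\rk(A;F',F')\le\eps\dim F'$.
\end{corollary}

\begin{proof}
Take independent copies of the random matrix \eqref{A}. If $0<\dim F\le r/2$, then $\rk(A;F,F)=\dim F$ exactly when the graph of $A$ is transverse to $F\oplus F$. By part 2 of Theorem \ref{upper}, almost surely every $F$ has at most $r^2$ exceptions. So the expansion is at least $1-\eps$.

Given $n$ of the matrices, apply \eqref{almost}, where now $p=q$. The subspace $F'=F^p$ has dimension $s/2\in[r/4,r/2]$, and $3M\le6\eta r\le24\eta\dim F'\le\eps\dim F'$.
\end{proof}

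\section{Appendix}\label{s:app}

In this section $x=(x_1,\dots,x_N)$ is the increasing rearrangement of $N$ independent uniform points of $[0,1)$. All constants implied by $O(\cdot)$ are absolute.

\subsection{Proof of Lemma \ref{grid}}

We find a small upward displacement of $x$ that hardly changes its law, but exceeds the fluctuations of $x$ inside a cell.

Let $\theta=c_0\delta^2$, where $c_0\le1/10$ is an absolute constant fixed at the end. Put $\tau=\theta^2/4$ and $j_0=\lceil\theta^{-61}\rceil$. For $1\le j\le N$ let $j^*=\min(j,N+1-j)$ and $w_j=(j^*)^{2/5}$. Define
\[
J=\{j : j^*\le j_0\text{ or }j^*\text{ is a cube}\},\qquad h_j=\tau w_j(d+1)/N .
\]
If $C_0$ is large enough in terms of $c_0$, then $h_j\ge1$ and
\[
\sum_{j\in J}\frac d{Nh_j}\le\frac2\tau\Big(j_0+\sum_{l\ge1}l^{-6/5}\Big)\le\delta^{-C_0},
\]
which is \eqref{cost}. Note that $1,N\in J$. If $j\notin J$, then $l^3<j^*<(l+1)^3$ for some $l\ge1$. The nearest elements $i<j<i'$ of $J$ then satisfy
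\begin{equation}\label{gap}
i'-i\le2\big((l+1)^3-l^3\big)\le14(j^*)^{2/3},
\end{equation}
where the factor $2$ covers the gap around $N/2$.

\medskip\noindent\emph{Discretization.}
Define $\lambda(x)\in\Lambda_d$ by $\lambda(x)_j=\lfloor(d+1)x_j\rfloor$. The law of $\lambda(x)$ and the uniform law on $\Lambda_d$ both give mass at least $1-N^2/d$ to the strictly increasing sequences, and both are uniform on them. Their total variation distance is therefore at most $N^2/d\le1/N$.

\medskip\noindent\emph{A good event.}
Let $\bar x_j$ be obtained by linear interpolation, in the index, from the values $(x_i)_{i\in J}$. Let $\cG$ be the set of those $x$ for which, for all $j$,
\begin{equation}\label{good}
N\min(x_j,1-x_j)\ge\theta j^*\qquad\text{and}\qquad|x_j-\bar x_j|\le\tau w_j/N .
\end{equation}
We have $\PP(x_j<\theta j/N)\le\binom Nj(\theta j/N)^j\le(e\theta)^j$, and similarly at the other end of the interval. So the first condition fails for some $j$ with probability $O(\theta)$.

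For the second, write $x_j=(y_1+\dots+y_j)/Y$, where $y_1,\dots,y_{N+1}$ are independent standard exponential variables with sum $Y$. By Chebyshev's inequality $\PP(Y<N/2)\le4/N$. For $i<j<i'$ as in \eqref{gap},
\[
Y(x_j-\bar x_j)=\sum_{i<l\le i'}c_l(y_l-1),\qquad c_l=\mathbf 1_{l\le j}-\frac{j-i}{i'-i},
\]
because $\sum c_l=0$. As $|c_l|\le1$, the Marcinkiewicz--Zygmund inequality bounds the $30$th moment of this sum by $O((i'-i)^{15})=O((j^*)^{10})$. So its absolute value exceeds $\tau w_j/2$ with probability $O(\tau^{-30}(j^*)^{-2})$. Summing over $j^*>j_0$ gives $O(\tau^{-30}/j_0)=O(\theta)$. Altogether
\[
\PP(x\notin\cG)=O(\theta+1/N).
\]

\medskip\noindent\emph{The displacement.}
For $u\in[0,1]$ put
\[
T(u)=u+\frac\theta N\big(1+N\min(u,1-u)\big)^{2/5}.
\]
Then $|T'-1|\le\theta$ and $\int_0^1(T'-1)\,du=0$, while
\[
\int_0^1(T'-1)^2\,du\le\frac{8\theta^2}{25}\int_0^\infty(1+Nu)^{-6/5}\,du=\frac{8\theta^2}{5N}.
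\]
Since $T(1)=1+\theta/N$, the set $\{T\ge1\}$ has length at most $2\theta/N$. Using $\sqrt{1+v}\ge1+v/2-v^2/2$, we see that the Hellinger affinity between the uniform law on $[0,1)$ and its image under $T$ is
\[
\int_{\{T<1\}}\sqrt{T'}\,du\ge1-\frac{4\theta}N .
\]
The affinity of the $N$-fold products is thus at least $1-4\theta$. As $T$ is increasing, the laws of $x$ and of $Tx=(T(x_1),\dots,T(x_N))$ are within total variation distance $\sqrt{8\theta}$.

\medskip\noindent\emph{Conclusion.}
Given an up-set $S$, let $W$ be the union of the cells that contain a point $\lambda(x')\in S$ with $x'\in\cG$. Then
\begin{equation}\label{SW}
\PP(\lambda(x)\in S\setminus W)\le\PP(x\notin\cG).
\end{equation}
Suppose that $x\in\cG$ and $\lambda(x)\in W$, and take $x'$ as above for the cell of $\lambda(x)$. For $j\in J$,
\[
|x_j-x'_j|\le\frac{h_j+1}{d+1}\le\frac{2\tau w_j}N .
\]
The sequence $w_j$ is concave in $j$, so $|\bar x_j-\bar x'_j|\le2\tau w_j/N$ for all $j$. By \eqref{good},
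\[
x'_j\le x_j+\frac{4\tau w_j}N=x_j+\frac{\theta^2w_j}N\le x_j+\frac\theta N(\theta j^*)^{2/5}\le T(x_j)\qquad\text{for all }j .
\]
As $S$ is an up-set, either $T(x_N)\ge1$ or $\lambda(Tx)\in S$. With $x$ in place of $Tx$, this alternative has probability $\PP(\lambda(x)\in S)$. Hence
\[
\PP(\lambda(x)\in W)\le\PP(\lambda(x)\in S)+\sqrt{8\theta}+\PP(x\notin\cG).
\]
Combining this with \eqref{SW} and the discretization bound,
\[
\frac{|S\triangle W|}{|\Lambda_d|}\le\sqrt{8\theta}+3\,\PP(x\notin\cG)+\frac1N=O(\sqrt\theta+1/N).
\]
This is at most $\delta$ if we first choose $c_0$ small and then $C_0$ large. \qed

\subsection{Proof of Lemma \ref{balanced}}

The map $\mu\mapsto\{\mu_j+j : j\le N\}$ is a bijection from $\Lambda_k$ onto the $N$-subsets of $\{1,\dots,N+k\}$. A uniform $\mu$ is therefore obtained by setting $\mu_j+j=\lceil(N+k)x_j\rceil$ and conditioning these $N$ integers to be distinct. That event has probability at least $1-N^2/(2k)\ge1/2$.

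By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, $\PP(\max_j|x_j-j/N|>u)\le2e^{-2Nu^2}$. Take $u=\gamma/4$. Outside an event of conditional probability at most $4e^{-\gamma^2N/8}$, we get for all $j$
\[
\Big|\mu_j-\frac{jk}N\Big|=\Big|\lceil(N+k)x_j\rceil-\frac{(N+k)j}N\Big|\le\frac{(N+k)\gamma}4+1\le\gamma k .
\]
This proves the lemma. \qed

\end{document}
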